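# A Critical Penalty Exponent for Thresholded BSREM: Application to Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ahn and Fessler suggested that BSREM (block sequential regularized expectation maximization) remains globally convergent when positivity is enforced by thresholding. This was later proved for a version with a finite upper bound $U$ on the pixel values. We show that it is false without that bound, and we locate the boundary. We consider $p$ pixels, a connected neighborhood graph, unweighted BSREM scaling, a penalty shared by all subsets, regular diminishing relaxation, and a strictly convex potential growing like $|u|^q$. Thresholded BSREM is globally convergent on every such graph if and only if $q\le p/(p-1)$. On a given graph it has a divergent run, for any data, whenever $q>\ell/(\ell-1)$, where $\ell$ is the largest number of leaves of a spanning tree. On the $128\times128$ lattice it therefore converges for $q\le1.00006$ and can diverge for $q\ge1.0001$. For the quadratic penalty on standard lattices, it diverges doubly exponentially from an open set of bright, nearly uniform images. A finite $U$ turns divergence into delay: with that penalty on the $128\times128$ lattice, positive background, and $1/n$ relaxation, one fixed starting image needs $\Omega(U^{0.9999})$ iterations. Limiting the factor by which a pixel can grow in one update restores global convergence without an upper bound.**

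## I. Introduction

PENALIZED-likelihood methods for emission tomography are commonly implemented with ordered subsets (OS) algorithms, which use only part of the data in each update [1]. With a diminishing relaxation parameter, such algorithms can be made to converge. Browne and De Pierro did this for maximum likelihood with the row-action algorithm RAMLA [2], whose analysis was extended in [3]. De Pierro and Yamagishi [4] added regularization to obtain BSREM. Their proof assumes, among other things, that the iterates remain positive and bounded.

Ahn and Fessler [5] removed these assumptions by building an upper bound $U$ into the scaling function and restricting the relaxation parameter. In their experiment $U$ was about $\exp 10^5$, so it had no effect on the computation, and the permitted relaxation was too small to use. They suggested thresholding the pixels at a small $\delta>0$ instead. They expected the resulting algorithm to be globally convergent and left the proof open. Their journal paper [6] proves convergence for a version that thresholds at both ends of $(0,U)$. That algorithm has entered clinical use and has been extended to other preconditioners [7]. Its analysis relies on the finiteness of $U$. To our knowledge, it has not been determined whether $U$ can be dispensed with, or whether the running time must depend on it. We answer both questions.

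Explicit steps can diverge when the vector field is not globally Lipschitz. Hutzenthaler, Jentzen, and Kloeden [8] used doubly exponential overshooting to prove this for Euler's method, and Patel and Berahas [9] constructed objectives on which gradient descent with diminishing stepsizes diverges. These examples do not decide the present question. Here the objective is prescribed, and thresholding erases every negative overshoot. Indeed, we show that two pixels with a quadratic penalty never diverge. Divergence comes instead from a relay, in which several pixels take turns being thresholded while the others grow. The length of the relay determines how fast the potential may grow, and we show that on a square lattice about two thirds of the pixels can take part.

The relay resembles scheduling by edge reversal [10]. We link distant pixels through harmonic values on the rest of the graph, an idea borrowed from Kron reduction [11]. The repair that we propose is in the spirit of tamed Euler schemes [12].

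## II. The Problem

### A. Penalized-Likelihood Image Reconstruction

The counts $y_i\ge0$ have Poisson means $l_i(\lambda)=\sum_{j=1}^p a_{ij}\lambda_j+r_i$, where $a_{ij},r_i\ge0$ and $p\ge2$. The system matrix has no zero row or column. For a partition $\{S_m\}_{m=1}^M$ of the bins, let

$$L_m(\lambda)=\sum_{i\in S_m}\bigl(y_i\log l_i(\lambda)-l_i(\lambda)\bigr),\qquad f_m=L_m-\beta_mR,\qquad \Phi=\sum_m f_m, \tag{1}$$

where every $\beta_m>0$, $\beta=\sum_m\beta_m$, and

$$R(\lambda)=\frac12\sum_j\sum_{k\in\mathcal N_j}\omega_{jk}\,\psi(\lambda_j-\lambda_k). \tag{2}$$

The neighborhoods $\mathcal N_j$ define a connected undirected graph with weights $\omega_{jk}=\omega_{kj}>0$. The potential $\psi$ is even, convex, and continuously differentiable. As in [5], we assume that $\Phi$ is strictly concave.

We write $\|\cdot\|$ for the maximum norm, and $a\asymp b$ when $a/b$ lies between two positive constants. A potential has *order* $q>1$ if it is strictly convex and $\dot\psi(u)\asymp u^{q-1}$ for $u\ge1$. Examples are the quadratic and the generalized Gaussian potentials $|u|^q$ [13].

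Fix $\delta>0$ and let $B_\delta=[\delta,\infty)^p$. The natural target of a thresholded algorithm is

$$\hat\lambda_\delta=\arg\max_{\lambda\in B_\delta}\Phi(\lambda).$$

It exists because $\Phi\to-\infty$ at infinity. It equals the nonnegative maximizer $\hat\lambda$ whenever $\hat\lambda\in B_\delta$.

### B. Thresholded Ordered Subsets Algorithms

For $n\ge0$, set $\lambda^{n,0}=\lambda^n$ and $\lambda^{n+1}=\lambda^{n,M}$, where

$$\lambda_j^{n,m}=\max\Bigl\{\delta,\ \lambda_j^{n,m-1}\min\bigl\{\Gamma,\ 1+\alpha_n\nabla_jf_m(\lambda^{n,m-1})\bigr\}\Bigr\}. \tag{3}$$

With $\Gamma=\infty$ this is *thresholded BSREM*, the algorithm of [5, Sec. IV] with $U=\infty$. With $1<\Gamma<\infty$ we call it *capped BSREM*. We call (3) *globally convergent* if $\lambda^n\to\hat\lambda_\delta$ for every $\lambda^0\in B_\delta$.

We always assume

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{4}$$

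The relaxation is *regular* if also

$$\alpha_{n+1}\asymp\alpha_n,\qquad \alpha_n\sum_{i\in S_m}a_{ij}<1\quad\forall\, n,m,j. \tag{5}$$

The last condition keeps the unpenalized update positive. For $0<\gamma\le1$, the sequence $\alpha_0(n+1)^{-\gamma}$ is regular for every sufficiently small $\alpha_0$.

We also consider the algorithm of [6] with unit pixel weights, which we call *bounded BSREM*. Each subiteration computes

$$\lambda_j+\alpha_n\min\{\lambda_j,\,U-\lambda_j\}\,\nabla_jf_m(\lambda) \tag{6}$$

and then *resets* values $\le0$ to $\delta$ and values $\ge U$ to $U-\delta$.

## III. Convergent and Divergent Ordered Subsets Algorithms

The three theorems of this section are proved in the Appendix.

### A. Slowly Growing Potentials and Capped BSREM

The basic idea is to follow the product of the pixel values. Suppose that the largest value is $K$ and the penalty step is large. Then some pixel comparable to $K$ is thresholded, which divides the product by about $K$. Each of the other $p-1$ pixels grows by a factor of at most about $\alpha_n\dot\psi(K)$.

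*Theorem 1:* Suppose that (4) holds.

i) Capped BSREM is globally convergent.

ii) Thresholded BSREM is globally convergent if $\psi(u)=O(|u|^{p/(p-1)})$ as $|u|\to\infty$.

iii) There is $c>0$ such that every run of thresholded BSREM that does not converge to $\hat\lambda_\delta$ satisfies, for infinitely many $(n,m)$,

$$\alpha_n\dot\psi(K)\ge cK^{1/(p-1)},\qquad K=\|\lambda^{n,m-1}\|. \tag{7}$$

Part ii) covers the Huber potential for every image size. No part requires an upper bound, a small initial relaxation, or $\sum_n\alpha_n^2<\infty$.

### B. Divergence on an Arbitrary Graph

Let $\ell$ be the largest number of leaves of a spanning tree of the neighborhood graph. For the complete graph, set $\ell=p$ instead.

We let the $\ell$ leaves take turns being the largest pixel. The other pixels are held where their penalty gradients almost cancel. They then stay comparable to the largest value $K$, so every leaf has a large neighbor. A thresholded leaf has $\ell-1$ subiterations in which to recover, and the relay sustains itself when $\delta(\alpha_nK^{q-1})^{\ell-1}\asymp K$.

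*Theorem 2:* Suppose that the relaxation is regular and that $\psi$ has order $q$, with

$$\sigma\triangleq q-\frac{\ell}{\ell-1}>0.$$

For every $\epsilon>0$ there is $\lambda^0\in B_\delta$ with $\max_j\lambda^0_j\le(1+\epsilon)\min_j\lambda_j^0$ from which thresholded BSREM satisfies

$$\|\lambda^{n,m}\|\asymp\alpha_n^{-1/\sigma}\to\infty,\qquad \|\lambda^{n,m}\|\ge1/\epsilon\quad\forall\, n,m. \tag{8}$$

Along this run, every value before thresholding is either negative or at least $\delta$. Eventually exactly one value is negative in each subiteration.

The system matrix, the data, the subsets, and the threshold are arbitrary. For the complete graph, Theorems 1 and 2 meet.

*Corollary 1:* For regular relaxation and a potential of order $q$, thresholded BSREM is globally convergent on every connected graph with $p$ pixels if and only if $1/p+1/q\ge1$.

On the complete graph the rate is also sharp. By (7), every divergent run reaches a constant multiple of the rate in (8) infinitely often.

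The run in Theorem 2 diverges slowly, so it takes a long time to reach a large upper bound. This gives a lower bound for the convergent algorithm (6).

*Corollary 2:* In the setting of Theorem 2, let $\alpha_n\asymp(n+1)^{-\gamma}$ and let all $r_i>0$. There are a starting image and constants $c,C>0$, all independent of $U$, such that bounded BSREM has the following properties for all large $U$.

i) From this image, $\|\lambda^n-\hat\lambda\|\ge\|\hat\lambda\|+1$ for all $n\le cU^{\sigma/\gamma}$, and a reset occurs in iteration $\lfloor cU^{\sigma/\gamma}\rfloor$.

ii) From any image in $(0,U)^p$, no reset occurs after iteration $CU^{(q-1)/\gamma}$.

*Proof:* Take $1/\epsilon=2\|\hat\lambda\|+1$ in Theorem 2. While that run stays below $U/2$, it is also a run of bounded BSREM. By (8) it stays there through iteration $cU^{\sigma/\gamma}$, which proves i). On $(0,U)^p$ we have $|\nabla_jf_m|=O(U^{q-1})$, and (6) stays in $(0,U)$ once $\alpha_n|\nabla_jf_m|<1$. This proves ii). ∎

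### C. Divergence from an Open Set

The run in Theorem 2 is finely tuned. For faster growing potentials, a relay between color classes needs no tuning. Color the pixels by the integers modulo $\kappa\ge3$, and consider two conditions:

(a) The neighbors of each pixel show exactly the $\kappa-1$ other colors, and $q>\kappa/(\kappa-1)$.

(b) The neighbors of each pixel of color $c$ show exactly the two colors $c\pm1$, and $q-1>\max\{2-q,0\}^{\kappa-2}$.

*Theorem 3:* Suppose that the relaxation is regular, $\psi$ has order $q$, and some coloring satisfies (a) or (b). Then there is $\rho>1$ with the following property. For every $\epsilon>0$ there is a nonempty open set of starting images, all with $\max_j\lambda^0_j\le(1+\epsilon)\min_j\lambda^0_j$, from which thresholded BSREM satisfies

$$\log(\|\lambda^n\|/\delta)\asymp\rho^{Mn},\qquad n\ge1.$$

## IV. Results

We apply the theorems to standard neighborhoods, assuming regular relaxation and a potential of order $q$.

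Consider the $n_1\times n_2$ lattice with first-order neighborhoods. Select the first row and the columns $2,5,8,\dots$, adding the last column if $n_2\equiv1\pmod 3$. The selected set is connected and is adjacent to every other pixel. The other pixels are therefore leaves of some spanning tree, and

$$\ell\ge(n_1-1)\lfloor2n_2/3\rfloor. \tag{9}$$

On square lattices, global convergence thus holds for $q\le1+1/(p-1)$ and fails for $q>1+(3/2+o(1))/p$. In particular, every fixed order $q>1$ fails on all sufficiently large square images.

The experiment in [5] used a $128\times128$ lattice, for which $p=16384$ and $\ell\ge10795$. Thresholded BSREM is globally convergent there for $q\le1.00006$ and is not for $q\ge1.0001$. With the quadratic penalty and $1/n$ relaxation we have $\sigma>0.9999$. Corollary 2 then places the last reset of bounded BSREM, in the worst case, between iterations $cU^{0.9999}$ and $CU$.

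Table I lists applications of Theorem 3 to lattices with all side lengths at least two. The color of a pixel is determined by the parities of its coordinates.

TABLE I. Orders for which an open set of starting images diverges.

| Neighborhood | Colors | Condition | Range |
|---|---|---|---|
| 2-D, 4 neighbors | 00, 10, 11, 01, in cyclic order | (b), $\kappa=4$ | $q>(5-\sqrt5)/2\approx1.382$ |
| 2-D, 8 neighbors | parity vectors | (a), $\kappa=4$ | $q>4/3$ |
| 3-D, 6 neighbors | parity vectors modulo 111 | (a), $\kappa=4$ | $q>4/3$ |
| 3-D, 26 neighbors | parity vectors | (a), $\kappa=8$ | $q>8/7$ |

Finally, for $q>3/2$, global convergence fails on *every connected graph other than a path*. If some pixel has three or more neighbors, then $\ell\ge3$ and Theorem 2 applies. Otherwise the graph is a cycle, and (b) holds with $\kappa=p$.

## V. Discussion

The convergence theorem of [5] extends to thresholding without an upper bound for potentials that grow almost linearly, and on large lattices essentially no further. For the quadratic penalty, the safeguard of [6] works, but in the worst case it needs almost the full wait until $\alpha_n$ is of order $1/U$. In this statement $U$ varies while the data are fixed.

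Our starting images are nearly uniform but very bright. The theorems concern global guarantees and do not predict failure from a typical filtered backprojection image. We treated only the scaling of [5] and penalties of the form (2), and our divergence proofs use the penalty in every subiteration. We have not analyzed the rate of capped BSREM.

Three questions remain open. The first is the exact boundary for lattices, between $p/(p-1)$ and $\ell/(\ell-1)$. The second is whether the divergent starting images have positive measure when $q$ is close to one. The third is whether the quadratic penalty is safe on every path.

## Appendix

Number the subiterations by $t=nM+m-1$. Write $x^t=\lambda^{n,m-1}$, $b_t=\alpha_n\beta_m$, and

$$\mu_j^t(x)=1+e_j^t(x)+b_tF_j(x),\qquad e^t_j=\alpha_n\nabla_jL_m,\qquad F_j(x)=\sum_{k\in\mathcal N_j}\omega_{jk}\dot\psi(x_k-x_j). \tag{10}$$

Thresholded BSREM is $x_j^{t+1}=\max\{\delta,\,x_j^t\mu_j^t(x^t)\}$.

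Let $\omega=\min\omega_{jk}$, $W=\max_j\sum_k\omega_{jk}$, and $Y=\max_i\bigl(y_i/\sum_ja_{ij}\bigr)$. On $B_\delta$ we have $y_i/l_i\le Y/\delta$, so $|e_j^t|\le\alpha_nG$ for a constant $G>0$.

For nondecreasing $\chi$, summing over edges gives

$$\sum_j\chi(x_j)F_j(x)=-\sum_{\{j,k\}}\omega_{jk}\bigl(\chi(x_j)-\chi(x_k)\bigr)\dot\psi(x_j-x_k)\le0. \tag{11}$$

In particular, $\sum_jF_j=0$. Let $D=x_j-x_k$ be the largest difference across an edge. By connectedness, and by (11) with $\chi$ the indicator of $[x_j,\infty)$, there is a pixel $j^*$ such that

$$\operatorname{osc}x\triangleq\max x-\min x\le(p-1)D,\qquad x_{j^*}\ge x_j,\qquad F_{j^*}(x)\le-\omega\dot\psi(D)/p. \tag{12}$$

If $x\ge0$, then $\|x\|\le x_k+(p-1)D\le px_j$, so $x_{j^*}\ge\|x\|/p$.

### A. Proof of Theorem 1

We prove convergence assuming either that $\Gamma<\infty$ or that (7) fails for all large $t$, with $c$ chosen below. This gives i) and iii). Under the hypothesis of ii), convexity gives $\dot\psi(K)\le(\psi(2K)-\psi(0))/K=O(K^{1/(p-1)})$ for $K\ge\delta$. Hence ii) follows from iii).

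*Step 1: One subiteration.* Define

$$a_*=\min_j\sum_ia_{ij},\qquad c_0=G+\beta W\dot\psi(\delta),\qquad c_1=\sum_iy_i+p\delta c_0,\qquad c_2=2p/\omega,$$

$$\Lambda=2Mc_1/a_*,\qquad \theta_*=e^{-1}(2+Wc_2)^{1-p},\qquad V(x)=\sum_j\log(x_j+\Lambda).$$

Take $t$ large, so that $\alpha_nG\le1$. Write $x=x^t$, $x'=x^{t+1}$, $\mu_j=\mu_j^t(x)$, $K=\|x\|$, and $\phi=b_t\dot\psi(D)$. The ratios $\theta_j=(x_j'+\Lambda)/(x_j+\Lambda)$ satisfy $\theta_j\le\min\{\Gamma,\,2+W\phi\}$. There are three cases.

*Case 1: $\phi\ge c_2$.* By (12), $\mu_{j^*}\le2-\omega\phi/p\le0$, so $\theta_{j^*}\le p(\delta+\Lambda)/K$. If (7) fails, then

$$\prod_j\theta_j\le\frac{p(\delta+\Lambda)}K\Bigl[\Bigl(\frac2{c_2}+W\Bigr)\beta\alpha_n\dot\psi(K)\Bigr]^{p-1}\le p(\delta+\Lambda)\Bigl[\Bigl(\frac2{c_2}+W\Bigr)\beta c\Bigr]^{p-1}.$$

Choose $c$ so that this is at most $e^{-1}$. If $\Gamma<\infty$, use $\prod_j\theta_j\le p(\delta+\Lambda)\Gamma^{p-1}/K$ instead. This is at most $e^{-1}$ for large $t$, because $\dot\psi(K)\ge c_2/(\beta\alpha_n)$ forces $K$ to be large. In both situations $V(x')\le V(x)-1$.

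*Case 2: $\phi<c_2$ and some $\theta_j\le\theta_*$.* Again $V(x')\le V(x)-1$, by the choice of $\theta_*$.

*Case 3: $\phi<c_2$ and all $\theta_j>\theta_*$.* Suppose that $x_j\mu_j<\delta$. Then $x_j\le(\delta+\Lambda)/\theta_*$. Since $F_j\ge-W\dot\psi(x_j)$, we get $\mu_j\ge1/2$ for large $t$, and hence $x_j<2\delta$. It follows that $F_j\ge-W\dot\psi(\delta)$ and

$$\delta-x_j\mu_j\le\delta(1-\mu_j)\le\alpha_n\delta c_0.$$

Thus $x_j'\le x_j\mu_j+\alpha_n\delta c_0$ for every $j$. We now use concavity of the logarithm, (11) with $\chi(u)=u/(u+\Lambda)$, and $\sum_ja_{ij}x_j\le l_i(x)$ to obtain

$$V(x')-V(x)\le\sum_j\frac{x'_j-x_j}{x_j+\Lambda}\le\alpha_n\Bigl(\frac{c_1}\Lambda-\sum_j\frac{x_j}{x_j+\Lambda}\sum_{i\in S_m}a_{ij}\Bigr). \tag{13}$$

*Step 2: Boundedness.* For large $n$, the increases of $V$ within iteration $n$ total at most $\alpha_nMc_1/\Lambda=\alpha_na_*/2\le1$. If the iteration contains Case 1 or Case 2, then $V(\lambda^{n+1})\le V(\lambda^n)$.

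Suppose that it contains only Case 3 and that $\lambda_j^n+\Lambda\ge2\Lambda\theta_*^{-M}$ for some $j$. Then $x_j\ge\Lambda$ throughout the iteration, and summing (13) again gives $V(\lambda^{n+1})\le V(\lambda^n)$. Consequently

$$V(\lambda^{n+1})\le\max\bigl\{V(\lambda^n),\ p\log(2\Lambda\theta_*^{-M})+1\bigr\}$$

for all large $n$, and $\{x^t\}$ is bounded.

*Step 3: Convergence.* We use the standard Kullback–Leibler argument. Put $\hat x=\hat\lambda_\delta$ and

$$J(x)=\sum_j\bigl[x_j-\hat x_j-\hat x_j\log(x_j/\hat x_j)\bigr].$$

Boundedness gives $\mu_j=1+O(\alpha_n)$, so eventually $0<\mu_j<\Gamma$. Raising a positive coordinate to $\delta\le\hat x_j$ does not increase $J$. Therefore

$$J(x')-J(x)\le\alpha_n\langle x-\hat x,\nabla f_m(x)\rangle+O(\alpha_n^2)\le\alpha_n\bigl(f_m(\lambda^n)-f_m(\hat x)\bigr)+O(\alpha_n^2),$$

by concavity and $\|x-\lambda^n\|=O(\alpha_n)$. Summing over $m$,

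$$J(\lambda^{n+1})\le J(\lambda^n)-\alpha_n\bigl(\Phi(\hat x)-\Phi(\lambda^n)\bigr)+O(\alpha_n^2).$$

Fix $\epsilon>0$. By compactness and uniqueness of $\hat x$, the objective gap is at least some $\epsilon'>0$ whenever $J(\lambda^n)\ge\epsilon$. For large $n$, $J$ then falls by at least $\alpha_n\epsilon'/2$, and otherwise it rises by at most $O(\alpha_n^2)$. By (4), $\limsup J(\lambda^n)\le\epsilon$. Hence $\lambda^n\to\hat x$. ∎

### B. Three Lemmas

From now on the relaxation is regular, $\psi$ has order $q$, and $s=q-1$. Thus $b_t\to0$ and $b_{t+1}\asymp b_t$.

*Lemma 1:* Let $T$ be a nonempty set of pixels. Given real $x_j$ for $j\in T$ and $h_j$ for $j\notin T$, the equations $F_j(x)=h_j$, $j\notin T$, have a unique solution. It depends continuously on the given values.

*Proof:* These are the stationarity equations of $R(x)+\sum_{j\notin T}h_jx_j$ in the free coordinates. Since the graph is connected, this function is strictly convex and grows superlinearly, locally uniformly in the given values. Its minimizer is unique and locally bounded, hence continuous. ∎

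Call $T$ a *terminal set* if $|T|\ge2$ and one of the following holds:

- The graph is complete and $T$ contains all pixels.
- The complement of $T$ is nonempty and connected, and it contains a neighbor of every pixel of $T$.

By the definition of $\ell$, there is a terminal set of size $\ell$.

*Lemma 2:* For a terminal set $T$ there is $\eta\in(0,1)$ with the following property. Suppose that $x\in\mathbb R^p$, $j^*\in T$, $x_{j^*}=K\ge1/\eta$, and

$$0\le x_j\le\eta K\quad(j\in T\setminus\{j^*\}),\qquad |F_j(x)|\le\eta K^s\quad(j\notin T).$$

Then $F_{j^*}(x)\le-\eta K^s$, and

$$\eta K^s\le F_j(x)\le K^s/\eta\quad(j\in T\setminus\{j^*\}),\qquad \eta K\le x_j\le K\quad(j\notin T).$$

*Proof:* Otherwise there are counterexamples with $\eta\to0$. Put $Q=\|x\|\ge K\to\infty$. Along a subsequence, $j^*$ is fixed, $x/Q\to v$, and $\dot\psi(x_k-x_j)/Q^s$ has a finite limit $\phi_{jk}$ on each edge. Since $\psi$ has order $q$, the sign of $\phi_{jk}$ is that of $v_k-v_j$, and $\phi_{jk}=0$ when $v_k=v_j$.

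For $j\notin T$ we have $\sum_k\omega_{jk}\phi_{jk}=0$. If such a $v_j$ were the largest or smallest entry of $v$, all its neighbors would share that value. Since $T$ is a terminal set, $v$ would be constant. This is impossible, because $\|v\|=1$ and $v=0$ on $T\setminus\{j^*\}$.

The extremes of $v$ therefore occur only on $T$. Hence $v_{j^*}=\lim K/Q=1$, and $0<v_j<1$ for $j\notin T$. The pixel $j^*$ has a neighbor with $v<1$, and every other terminal has a neighbor with $v>0$. Thus $F_j/K^s$ has a negative limit at $j^*$ and a finite positive limit at every other terminal. All the conclusions hold far along the subsequence, a contradiction. ∎

The last lemma runs the algorithm backward. Write $\bar x$ for the mean of the entries of $x$.

*Lemma 3:* There is a constant $C$ such that the following holds for every $t$, with $d_t=Cb_t^{-1/s}$. If $x'\in B_\delta$ and $\bar x'\ge d_t+\delta+Y$, then some $x\in B_\delta$ satisfies

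$$x_j\mu_j^t(x)=x_j'\quad\forall j,\qquad \operatorname{osc}x\le d_t,\qquad \bar x\ge\bar x'.$$

*Proof:* Consider the compact convex set of pairs $(h,e)\in\mathbb R^p\times\mathbb R^p$ with

$$\sum_jh_j=0,\qquad |h_j|\le p,\qquad -\alpha_n\sum_{i\in S_m}a_{ij}\le e_j\le0.$$

By Lemma 1 and $\sum_jF_j=0$, there is a unique $u$ with $u_1=0$ and $b_tF(u)=h$. By (12) and boundedness of $\{b_t\}$, we have $\operatorname{osc}u\le d_t$ for a suitable $C$.

By (5), $0<\sum_j(1+e_j)\le p$. Strict monotonicity in $K$ therefore gives exactly one positive vector $x=K\mathbf 1+u$ with

$$\sum_jx_j'/x_j=\sum_j(1+e_j).$$

It depends continuously on $(h,e)$. The equation implies $\max x\ge\bar x'$. Hence $\min x\ge\delta+Y$, and $y_i\le l_i(x)$ for all $i$.

It follows that $\tilde h_j=x_j'/x_j-1-e_j$ and $\tilde e_j=e_j^t(x)$ define a continuous map of the set into itself. By Brouwer's theorem it has a fixed point, at which $x_j'=x_j\mu_j^t(x)$. Finally, (11) gives

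$$\sum_j(x_j'-x_j)=\sum_jx_je_j+b_t\sum_jx_jF_j(x)\le0.\qquad∎$$

### C. Proof of Theorem 2

Take a terminal set $T=\{0,\dots,\nu\}$ with $\nu=\ell-1$, relabeling the pixels if necessary. Take $\eta$ from Lemma 2, and write $[t]=t\bmod\ell$. Note that $\sigma=s-1/\nu$.

We first construct the run from a large time $t_0$ onward, by a fixed-point argument of Lyapunov–Perron type. Let $\Omega$ be the set of arrays $(\xi,h)$, indexed by $t\ge t_0$, with

$$|\xi_j^t|\le\log(2/\eta)\quad(j\in T\setminus\{[t]\}),\qquad |h_j^t|\le\eta\quad(j\notin T).$$

It is convex, and it is compact in the product topology. Set $\xi_j^t=0$ for $t<t_0$, and $b_t=b_0$ for $t<0$.

*Step 1: Peak values.* For each point of $\Omega$ we solve

$$K_t=\delta\prod_{i=1}^{\nu}g_{t-i}\exp\xi^{t-i}_{[t]},\qquad g_t\triangleq b_tK_t^s,\qquad t\in\mathbb Z. \tag{14}$$

With $\log K_t=z_t-\sigma^{-1}\log b_t$, this becomes

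$$z_t-s\sum_{i=1}^\nu z_{t-i}=w_t\triangleq\log\delta+\sum_{i=1}^\nu\Bigl(\xi^{t-i}_{[t]}+\frac1{\nu\sigma}\log\frac{b_t}{b_{t-i}}\Bigr). \tag{15}$$

The right side is bounded uniformly in $t$, in $t_0$, and over $\Omega$.

Let $P(\zeta)=1-s\sum_{i=1}^\nu\zeta^i$, so that $(1-\zeta)P(\zeta)=1-(1+s)\zeta+s\zeta^\ell$. A zero of $P$ on the unit circle would satisfy $|1+s\zeta^\ell|=1+s$. This forces $\zeta^\ell=1$ and then $\zeta=1$. But $P(1)=-\nu\sigma\ne0$. Hence $1/P$ has an absolutely convergent Laurent series $\sum_{i\in\mathbb Z}\pi_i\zeta^i$ on the unit circle.

The sequence $z_t=\sum_i\pi_iw_{t-i}$ solves (15). It is uniformly bounded, and each $z_t$ is continuous on $\Omega$. Thus

$$K_t\asymp b_t^{-1/\sigma},\qquad g_t\asymp b_t^{-1/(\nu\sigma)},\qquad K_{t+1}\asymp K_t, \tag{16}$$

with constants independent of $t_0$ and of the point of $\Omega$. We may therefore take $t_0$ so large that, for all $t\ge t_0-\nu$,

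$$\alpha_nG\le1,\qquad \eta K_t\ge\max\{1,\delta\},\qquad \eta g_t\ge4,\qquad K_{t+1}\le\tfrac12\eta^2g_tK_t. \tag{17}$$

*Step 2: Candidate images.* Let $t\ge t_0$. For the terminal $j=[t+i]$, where $0\le i\le\nu$, define

$$x_j^t=\delta\prod_{u=t+i-\nu}^{t-1}g_u\exp\xi_j^u. \tag{18}$$

The product is empty when $i=\nu$. By (17), every factor exceeds one, so $x_j^t\ge\delta$. By (14), $x^t_{[t]}=K_t$. For $i\ge1$, (14) and (17) give

$$\frac{x_j^t}{K_t}=\prod_{u=t}^{t+i-1}\frac{K_{u+1}}{K_u\,g_u\exp\xi_j^u}\le\eta.$$

Define the remaining entries by $F_j(x^t)=h_j^tK_t^s$, $j\notin T$, using Lemma 1. Lemma 2 now applies with $j^*=[t]$. In particular, $x^t\in B_\delta$ and $\|x^t\|=K_t$. Each $x^t$ is continuous on $\Omega$.

*Step 3: The fixed point.* Define

$$\tilde\xi_j^t=\log\frac{\mu_j^t(x^t)}{g_t}\quad(j\in T\setminus\{[t]\}),\qquad \tilde h_j^t=\frac{x_j^{t+1}/x_j^t-1-e_j^t(x^t)}{g_t}\quad(j\notin T).$$

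We have $\mu_j^t/g_t=F_j/K_t^s+(1+e_j^t)/g_t$. By (17), the last term has magnitude at most $\eta/2$. Lemma 2 and (17) therefore give

$$\mu^t_{[t]}(x^t)<0,\qquad \frac\eta2\le\frac{\mu_j^t(x^t)}{g_t}\le\frac2\eta\quad(j\in T\setminus\{[t]\}),\qquad |\tilde h_j^t|\le\frac{K_{t+1}}{\eta K_tg_t}+\frac\eta2\le\eta.$$

So $(\xi,h)\mapsto(\tilde\xi,\tilde h)$ maps $\Omega$ continuously into itself. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

At a fixed point, $x_j^{t+1}=x_j^t\mu_j^t(x^t)\ge\delta$ for every $j\ne[t]$. For terminals this follows from (18) and $\tilde\xi=\xi$. For the other pixels it follows from $\tilde h=h$. The pixel $[t]$ has a negative multiplier, and $x^{t+1}_{[t]}=\delta$ by (18). Hence $\{x^t\}_{t\ge t_0}$ is a run of thresholded BSREM.

*Step 4: Extension to time zero.* Since $b_t\to0$, there are arbitrarily large $t_0$ with $b_{t_0}=\min_{t\le t_0}b_t$. For these,

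$$\bar x^{t_0}\ge K_{t_0}/p\asymp b_{t_0}^{-1/\sigma},\qquad d_t\le Cb_{t_0}^{-1/s}\quad(t\le t_0).$$

Because $\sigma<s$, for large such $t_0$ we can apply Lemma 3 successively at $t=t_0-1,\dots,0$. The mean never decreases in these backward steps, and no value is thresholded.

As $t_0\to\infty$, we have $\operatorname{osc}x^0/\bar x^0\to0$ and $\inf_t\|x^t\|\to\infty$. Fix $t_0$ large enough for the given $\epsilon$. Then (16) gives (8), since the finitely many earlier iterates affect only the constants. ∎

### D. Proof of Theorem 3

At time $t$, give a pixel of color $c$ the *age* $(c+t)\bmod\kappa$. For $0\le i\le\kappa-2$, let $\tau(i)>i$ be the greatest age among the neighbors of a pixel of age $i$. We first find $\rho>1$ and $0=v_0<v_1<\dots<v_{\kappa-1}=1$ such that

$$\rho v_{i+1}=v_i+sv_{\tau(i)},\qquad 0\le i\le\kappa-2. \tag{19}$$

Under (a), $\tau(i)=\kappa-1$. Since $s(\kappa-1)>1$, some $\rho>1$ satisfies $s\sum_{u=1}^{\kappa-1}\rho^{-u}=1$. Take $v_i=s\sum_{u=1}^i\rho^{-u}$.

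Under (b), $\tau(0)=\kappa-1$ and $\tau(i)=i+1$ otherwise. The equation $\rho(\rho-s)^{\kappa-2}=s$ has a root strictly between $\max\{1,s\}$ and $1+s$. Take $v_i=(\rho-s)^{\kappa-1-i}$ for $i\ge1$.

*Step 1: One subiteration.* Call $x^t$ *separated* if every pixel is at least $Z$ times each younger pixel, and every pixel of positive age has $x_j\ge Z$ and $b_tx_j^s\ge Z$. Here $Z$ is a large constant.

Let $x^t$ be separated, and let pixel $j$ have age $i\le\kappa-2$. Its largest neighboring value $X$ belongs to a pixel of age $\tau(i)$, and

$$\omega\dot\psi(X/2)-W\dot\psi(X/Z)\le F_j(x^t)\le W\dot\psi(X).$$

For large $Z$, this gives $\mu_j^t\asymp b_tX^s$ and $\mu^t_j>1$. Writing $\zeta_j^t=\log(x_j^t/\delta)$, we obtain a constant $C_1$ such that

$$\bigl|\zeta_j^{t+1}-\zeta_j^t-s\log(X/\delta)\bigr|\le|\log b_t|+C_1. \tag{20}$$

A pixel of age $\kappa-1$ has only younger neighbors, so $F_j\le-\omega\dot\psi(x_j/2)$. For large $Z$ its multiplier is negative, and $\zeta_j^{t+1}=0$. Fix such $Z$ and $C_1$.

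*Step 2: Induction.* Put $\Delta_1=1$ and

$$\Delta_{t+1}=\Delta_t+\frac{|\log b_t|+C_1}{v_1\rho^{t+1}}.$$

Regularity gives $|\log b_t|=O(t)$, so $\Delta_t$ is bounded. For a parameter $H$, consider the conditions

$$0\le\zeta_j^t\le1\quad(\text{age }0),\qquad |\zeta_j^t-H\rho^tv_i|\le\Delta_t\rho^tv_i\quad(\text{age }i\ge1). \tag{21}$$

The $v_i$ increase strictly, $\Delta_t$ is bounded, and $|\log b_t|=O(\rho^t)$. Hence, for all large $H$, (21) implies separation at every $t\ge1$.

Suppose that (21) holds at time $t$. By (19) and (20), a pixel of age $i\le\kappa-2$ satisfies

$$|\zeta_j^{t+1}-H\rho^{t+1}v_{i+1}|\le\Delta_t\rho^{t+1}v_{i+1}+|\log b_t|+C_1+\mathbb 1_{\{i=0\}}\zeta_j^t.$$

The last term is at most one. We absorb it by using $C_1+1$ in place of $C_1$ in the definition of $\Delta_t$, before choosing $H$. The right side is then at most $\Delta_{t+1}\rho^{t+1}v_{i+1}$. The oldest pixels return to $\zeta=0$, so (21) holds at time $t+1$. Thus (21) at $t=1$ implies $\log(\|x^t\|/\delta)\asymp\rho^t$ for all $t\ge1$.

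*Step 3: Starting images.* Choose $x^1$ with $\zeta_j^1=1/2$ at age zero and $\zeta_j^1=H\rho v_i$ at age $i\ge1$. A neighborhood of $x^1$ satisfies (21). For large $H$, Lemma 3 gives a preimage $x^0$ with $\operatorname{osc}x^0\le d_0$ and arbitrarily large mean. The first subiteration is continuous, so a small neighborhood of $x^0$ has all the required properties. ∎
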